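# On the closed cones over which the set-semidefinite representation of quadratic programs is always exact

Claude

*Autonomous unpublished manuscript*

The set-semidefinite representation of nonconvex quadratic programs is known to be exact over closed convex sets and over sets given by one quadratic inequality. In this paper we determine the closed cones over which it is exact for all admissible data, with no smoothness or semialgebraicity assumption. A closed cone $\mathcal K=-\mathcal K$ that spans $\mathbb R^n$ has this property if and only if its complement is a disjoint union of mutually non-abutting open sets of three kinds: double convex cones, exteriors of double convex cones, and positivity sets of quadratic forms. A nonsymmetric closed cone with the property is either convex, or is obtained within its span from such a symmetric cone by deleting an open set disjoint from its own negative. As an application, we characterize exactness for spanning cones given irredundantly by several quadratic forms, each with at least two eigenvalues of either sign. For these cones exactness forces the representation to be a semidefinite program.

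## 1 The question

Let $\mathcal K\subseteq\mathbb R^n$ be nonempty and closed. For a symmetric matrix $Q$, a matrix $A$, vectors $b,c$ and an index set $\mathcal B\subseteq\{1,\dots,n\}$, consider

$$
\inf\{x^\top Qx+2c^\top x \mid Ax=b,\ \ x_j\in\{0,1\}\ (j\in\mathcal B),\ \ x\in\mathcal K\}. \tag{QP}
$$

For a set $\mathcal L$, let $\mathcal C_{\mathcal L}$ be the cone of symmetric matrices whose quadratic form is nonnegative on $\mathcal L$. Its dual $\mathcal C^*_{\mathcal L}$ is the closed convex cone generated by the matrices $zz^\top$ with $z\in\mathcal L$. The set-semidefinite representation of (QP) is

$$
\begin{aligned}
\inf\ \ &\langle Q,X\rangle+2c^\top x\\
\text{s.t.}\ \ &Ax=b,\quad \operatorname{Diag}(AXA^\top)=b\circ b,\quad x_j=X_{jj}\ (j\in\mathcal B),\\
&\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\in\mathcal C^*_{\{1\}\times\mathcal K},
\end{aligned}\tag{QP$_C$}
$$

where $\circ$ is the entrywise product. The data are admissible if they meet the usual requirement on the binary variables.

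**Assumption 1** Every $x\in\mathcal K$ with $Ax=b$ satisfies $0\le x_j\le 1$ for all $j\in\mathcal B$.

We call $\mathcal K$ *exact* if the two problems have the same optimal value for all admissible data. A *cone* is a set invariant under multiplication by positive scalars, and need not be convex. It is *symmetric* if it equals its negative.

Burer proved that the nonnegative orthant is exact [5], and the same holds for all closed convex cones [6]. Eichfelder and Povh [10] proposed an extension to arbitrary sets. Dickinson, Eichfelder and Povh [9] showed that it fails already for a union of two polyhedral cones. They gave a sufficient condition that covers compact sets, closed convex sets, and sets defined by one quadratic inequality. Other work handles quadratic constraints by passing to convex cones in a larger space [3, 7], or gives conditions under which an individual problem over a nonconvex cone can be convexified [11].

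The two unbounded families in [9] look unrelated, and one may ask whether they are instances of a much larger class. For cones, the next two examples show that smoothness does not decide the matter.

**Example 1** The cone $\{x\in\mathbb R^4\mid x_1^2+x_2^2\le 2x_3^2+2x_4^2\}$ is exact by [9, Theorems 17 and 19]. Now take $\mathcal K=\{x\mid x_1^4+x_2^4\le 2x_3^4+2x_4^4\}$ and the problem

$$\inf\{-x_3^2\mid x_1-x_3=1,\ x_2-x_3=-1,\ x_4=1,\ x\in\mathcal K\}.$$

The last constraint reduces to $12x_3^2\le0$, so the only feasible point is $x=(1,-1,0,1)^\top$. The vector $d=(1,1,1,0)^\top$ lies in $\mathcal K$, and $(x,xx^\top+t\,dd^\top)$ is feasible for (QP$_C$) for all $t\ge0$. The two optimal values are $0$ and $-\infty$.

**Example 2** Let $S\subseteq[0,1]^2$ be the Sierpiński carpet. The cone $\{t(1,s)\mid t\in\mathbb R,\ s\in S\}$ has empty interior, and its complement has infinitely many components. We shall see after Theorem 11 that it is exact.

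Theorem 11 shows that, up to sign, every exact cone is assembled from convex cones and quadrics. The proof has two parts. In Sect. 2 we show that exactness, which amounts to a local condition on lines, forces each component of the projective complement to meet every line in a connected set. In Sect. 3 we describe the open sets with this property.

The second part has classical antecedents. Such sets were studied by Kneser [12] and by de Groot and de Vries [8]. Marchaud [13] showed that surfaces of order two are, apart from degenerate cases, convex surfaces or ruled quadrics, and Buekenhout [4] proved an incidence-geometric counterpart. We do not claim the substance of that part as new. We prove it because we need it in every dimension and with no hypothesis on the boundary.

## 2 From exactness to line-connected sets

A closed cone is its own asymptotic cone. For such a cone, Assumption 7 of [9] reads as follows.

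**Assumption 2** For all $x,d\in\mathcal K$, the set $\{\lambda\in\mathbb R\mid x+\lambda d\in\mathcal K\}$ is unbounded.

**Lemma 3** *A nonempty closed cone is exact if and only if it satisfies Assumption 2.*

*Proof* By [9, Theorem 17, item 6], Assumptions 1 and 2 imply that the optimal values agree.

Suppose that Assumption 2 fails for $x$ and $d$. Then $d\ne0$. Choose $A,b$ with solution set $x+\mathbb Rd$, and put $Q=-I$, $c=0$, $\mathcal B=\emptyset$. The feasible set of (QP) is nonempty and compact, so its value is finite. On the other hand,

$$\binom0d\binom0d^{\!\top}=\lim_{s\to\infty}s^{-2}\binom1{sd}\binom1{sd}^{\!\top}\in\mathcal C^*_{\{1\}\times\mathcal K}.$$

Hence $(x,xx^\top+t\,dd^\top)$ is feasible for (QP$_C$) for all $t\geq 0$, and that problem has value $-\infty$. □

In particular, exactness does not depend on the ambient space, so nothing is lost by assuming that $\mathcal K$ spans $\mathbb R^n$. Moreover, if $\mathcal K$ is exact, then so is $\mathcal K\cup-\mathcal K$. We therefore start with symmetric cones.

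Let $\mathbb P$ be the projective space of $\mathbb R^n$. In this section and the next, lines and planes are projective unless stated otherwise. We write $\vee$ for the projective span, and $\widetilde S\subseteq\mathbb R^n\setminus\{0\}$ for the preimage of $S\subseteq\mathbb P$. A point and a vector representing it are denoted by the same letter. Two distinct points $a,b$ divide their line into two *arcs*, the images of the segments $[a,b]$ and $[a,-b]$.

A set is *line-connected* if it meets every line in a connected, possibly empty, set. Equivalently, it contains one of the two arcs between any two of its points.

Let $F\subseteq\mathbb P$ be the image of a symmetric closed cone $\mathcal K$. The point $x+\lambda d$ tends to $d$ in $\mathbb P$ as $|\lambda|\to\infty$. Thus Assumption 2 is equivalent to the following.

**Assumption 3** If a line $L$ meets $F$ in more than one point, then $F\cap L$ has no isolated point.

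This assumption passes to intersections of $F$ with subspaces.

For $a,b\notin F$, write $a\sim b$ if $a=b$ or if one of the arcs between them misses $F$. Each point outside $F$ is related to all nearby points. So if $\sim$ is transitive, its classes are open and line-connected, and they are the components of $\mathbb P\setminus F$.

We first prove transitivity in the plane. The opening step is the triangle argument familiar from Tietze's local characterization of convexity [15].

**Lemma 4** *Let $F$ be a closed subset of a projective plane that satisfies Assumption 3 and lies in no line. Then $\sim$ is transitive.*

*Proof* Suppose that $a\sim b\sim c$ and $a\not\sim c$. These three points are then not collinear.

*Step 1: some line misses $F$.* Choose an affine chart with $b=(0,0)$, $a=(1,0)$, $c=(0,1)$, in which the segments $[b,a]$ and $[b,c]$ miss $F$. For small $\varepsilon>0$, the two legs of the triangle

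$$T=\{z\mid z_1,z_2\ge0,\ z_1+z_2\le1+\varepsilon\}$$

also miss $F$. Put $\psi(z)=z_1+z_2-\delta(z_1-z_2)^2$, with $\delta>0$ so small that $\psi>1$ on the third side of $T$. The segment $[a,c]$ meets $F$, and $\psi\le1$ there. Hence the minimum of $\psi$ on $F\cap T$ is attained at an interior point $p$ of $T$.

Let $\ell(z)=\nabla\psi(p)^\top(z-p)$. For $z\in F\cap T$ we have

$$\ell(z)\ge\delta\big((z_1-p_1)-(z_2-p_2)\big)^2 .$$

Since $\ell$ has slope $2$ in the direction $(1,1)$, it follows that $\ell>0$ on $(F\cap T)\setminus\{p\}$. So $p$ is isolated in $F\cap L$, where $L$ is the line $\ell=0$. By Assumption 3,

$$F\cap L=\{p\}. \tag{1}$$

For small $\eta>0$, the line $\ell=-\eta$ misses both $F\cap T$ and the compact set $F\setminus\operatorname{int}T$. It therefore misses $F$.

*Step 2: the outer boundary is convex.* Send a line missing $F$ to infinity. Then $D=\operatorname{conv}F$ is a compact convex set with nonempty interior. We claim that $\partial D\subseteq F$.

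Suppose not, and choose affine coordinates with $0\in\partial D\setminus F$ and $F\subseteq\{z_2\ge0\}$. The horizontal axis then contains points $p_-,p_+\in F$ to the left and to the right of $0$. Choose $r>0$ such that $[-r,r]^2$ misses $F$, and put $F_-=F\cap\{z_1\le-r\}$.

Let $M$ be the line joining $p_+$ to a point of $F$ off the axis. By Assumption 3, $F\cap M$ is perfect. It therefore contains uncountably many points $s$ near $p_+$, and we may take them with $s_1>r$ and $0<s_2<r$.

For each such $s$, let $L_s$ be the line of largest slope joining $s$ to a point of $F_-$. It supports $\operatorname{conv}F_-$, and its slope is positive because $p_-\in F_-$. A line of positive slope through $p_+$ misses $F_-$, so $L_s\neq M$. Hence different points $s$ give different lines $L_s$.

A compact convex set in the plane has at most countably many supporting lines that touch it in more than one point. Thus some $L_s$ meets $F_-$ in a single point $w$. As $0\le w_2<s_2<r$, we have $w_1<-r$. So $w$ is isolated in $F\cap L_s$, although this set also contains $s$. This contradicts Assumption 3 and proves the claim.

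*Step 3.* The union of the two legs of $T$ is connected and misses $\partial D$. It lies either outside $D$ or in $\operatorname{int}D$. The projective complement of $D$ is line-connected, so the first case gives $a\sim c$, a contradiction. In the second case, $L$ meets one of the legs, and hence meets $\operatorname{int}D$. It then meets $\partial D\subseteq F$ in two points, contrary to (1). □

The lemma fails for collinear sets, such as two disjoint intervals on a line. In higher dimensions we must therefore control plane sections of this kind.

**Theorem 5** *Let $F\subseteq\mathbb P$ be closed, span $\mathbb P$ and satisfy Assumption 3. Then every component of $\mathbb P\setminus F$ is line-connected.*

*Proof* Suppose that $a\sim b\sim c$ and $a\not\sim c$. The line $L=a\vee c$ contains at least two points of $F$, and $b\notin L$. Call a plane through $L$ *thick* if it meets $F\setminus L$. If $\Pi$ is thick, Lemma 4 shows that $a$ and $c$ lie in different components of $\Pi\setminus F$. In particular, $L\vee b$ is not thick.

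Let $\Pi_1\ne\Pi_2$ be thick. We claim that every plane $\Pi$ with $L\subseteq\Pi\subseteq\Pi_1\vee\Pi_2$ is thick. Suppose that $\Pi$ is not, and pick $e\in\Pi\setminus L$. Then the lines $e\vee a$ and $e\vee c$ miss $F$.

Take $c_1\in\Pi_1\setminus L$ close to $c$. The line $e\vee c_1$ misses $F\cup\{a\}$, and it meets $\Pi_2$ in a point $c_2\ne c_1$ that is also close to $c$. For $i=1,2$, the points $c_i$ and $c$ lie in the same component of $\Pi_i\setminus F$. Hence $a\not\sim c_i$.

The distinct lines $a\vee c_1$ and $a\vee c_2$ thus contain at least two points of $F$ each. Both lie in the plane $a\vee e\vee c_1$, so Lemma 4 applies to that plane. From $a\sim e\sim c_1$ we obtain $a\sim c_1$. This contradiction proves the claim.

The thick planes therefore form a subspace of the projective space of all planes through $L$. Their union with $L$ is a subspace of $\mathbb P$ that contains $F$ but not $b$. This is impossible, since $F$ spans $\mathbb P$. □

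## 3 The open line-connected sets

Line-connectedness is preserved by taking complements and by intersecting with subspaces. It is preserved by taking closures, as one sees by passing to a limit of arcs. Hence it is also preserved by taking interiors. From now on, an *open convex cone* is understood to be nonempty and not to contain $0$.

**Lemma 6**

1. *A nonempty open line-connected set $U$ that contains no line is the image of an open convex cone.*
2. *A closed line-connected set $Y$ that spans $\mathbb P$ is the closure of its interior.*

*Proof* 1. For $x,y\in\widetilde U$, exactly one of the segments $[x,y]$ and $[x,-y]$ lies in $\widetilde U$. Each alternative is an open condition on $(x,y)$. Let $C$ be a component of $\widetilde U$. The first alternative holds on the diagonal of the connected set $C\times C$, and hence on all of it. So $C$ is a convex cone, and $\widetilde U=C\cup-C$.

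2. Let $y\in\widetilde Y$, and let $O\subseteq\widetilde Y$ be a nonempty cone that is open in a linear subspace $V$. For each $z\in O$, one of $[y,z]$ and $[-y,z]$ lies in $\widetilde Y\cup\{0\}$. Both conditions on $z$ are closed, so one of them holds on a nonempty relatively open cone $O'\subseteq O$. Replacing $y$ by $-y$ if necessary, we get

$$\{sy+z\mid s>0,\ z\in O'\}\subseteq\widetilde Y\cup\{0\}.$$

This set is open in $V+\mathbb Ry$ and has $y$ in its closure. Adjoining the vectors of a basis contained in $\widetilde Y$ one at a time shows that $Y$ has interior points. The case $V=\mathbb R^n$ then gives the assertion. □

Let $U_+$ be a nonempty open line-connected set whose complement spans $\mathbb P$, and let $U_-$ be the interior of that complement. By Lemma 6, each of $U_+$ and $U_-$ is the complement of the closure of the other. Hence each is the interior of its own closure, and

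$$\Gamma=\mathbb P\setminus(U_+\cup U_-)$$

is their common boundary. We keep this notation for the rest of the section.

**Lemma 7**

1. *Let $a\in U_+$ and $b\in U_-$. Each arc from $a$ to $b$ contains exactly one point of $\Gamma$. The points before it lie in $U_+$, and those after it lie in $U_-$.*
2. *If $U_+$ contains a line, then every point of $U_+$ lies on a line contained in $U_+$. The same holds for $U_-$.*

*Proof* 1. The arc consists of an initial part in $U_+$, a nonempty closed middle part in $\Gamma$, and a final part in $U_-$. Suppose that the middle part contains two points $p,p'$, in this order. Choose representatives such that $p$ lies in the open segment $(a,p')$.

The segment $[-a,p']$ passes through a representative of $b$. So $[-a',p']$ meets $\widetilde U_-$ for all $a'$ near $a$. Since $\operatorname{cl}U_+$ is line-connected, it must contain the image of $[a',p']$. These segments cover a neighbourhood of $p$. Thus $p\in\operatorname{int}\operatorname{cl}U_+=U_+$, a contradiction.

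2. Let $L\subseteq U_+$ be a line and let $a\in U_+\setminus L$. In the affine plane $(a\vee L)\setminus L$, the complement of $U_+$ is compact and convex, and it does not contain $a$. Some line through $a$ therefore misses it. The proof for $U_-$ is identical. □

**Lemma 8** *Let $n=4$, and suppose that $U_+$ and $U_-$ contain lines $L_+$ and $L_-$. Then $U_\pm=\{\pm q>0\}$ for a quadratic form $q$ of signature $(2,2)$.*

*Proof* Call a plane *positive* if it contains a line of $U_+$, *negative* if it contains a line of $U_-$, and *neutral* otherwise. The first two conditions are open. They exclude each other because coplanar lines meet.

The planes through a given point form a projective plane, which has both positive and negative members. No finite set disconnects a projective plane. Hence infinitely many neutral planes pass through every point.

*Step 1: neutral sections.* Let $\Pi$ be neutral. It meets both $L_+$ and $L_-$. By Lemma 6, the sets $U_\pm\cap\Pi$ are the images of open convex cones $C_\pm$ in the corresponding three-dimensional space. Separating $C_+$ from $C_-$ and from $-C_-$ gives independent linear forms $\alpha,\beta$ with

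$$C_+\subseteq W_+=\{\alpha>0,\ \beta>0\},\qquad C_-\subseteq W_-=\{\alpha<0,\ \beta>0\}.$$

Let $a\in C_+$ and $b\in C_-$. By Lemma 7, every point of $a\vee b$ outside $U_+$ is a limit of points of $U_-$ on that line, and so satisfies $\alpha\beta\le0$. Consequently,

$$(a+\mathbb Rb)\cap W_+\subseteq C_+ .$$

The cone $C_-$ contains a basis. Any two points of the connected open set $W_+$ are joined within $W_+$ by a polygonal path with edges parallel to this basis. Hence $C_+=W_+$, and likewise $C_-=W_-$.

So $\Gamma\cap\Pi$ is a pair of lines, which separates $U_+\cap\Pi$ from $U_-\cap\Pi$. In particular, every point of $\Gamma$ lies on a line contained in $\Gamma$.

*Step 2: two families of lines.* Choose coordinates $(u,v)\in\mathbb R^2\times\mathbb R^2$ with $L_+=\{v=0\}$ and $L_-=\{u=0\}$. A line in $\Gamma$ misses both, so it is the graph $v=Gu$ of an invertible matrix. Give it the sign of $\det G$. We show that two distinct lines $G,G'$ in $\Gamma$ meet if and only if their signs differ.

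If the signs differ, then $G^{-1}G'$ has a positive eigenvalue, say $G'u=\mu Gu$ with $u\neq0$ and $\mu>0$. The points $(u,Gu)$ and $(u,\mu Gu)$ of $\Gamma$ lie on the same arc from $(u,0)$ to $(0,Gu)$. Lemma 7 gives $\mu=1$, so the lines meet.

Conversely, suppose that they meet. Their plane $\Pi$ is neutral, since every line in it meets $\Gamma$. The lines of $\Pi$ through the common point are the graphs of $G_t=G+t(G'-G)$, $t\in\mathbb R$, and one further line, which meets $L_-$. By Step 1, $U_+\cap\Pi$ is swept out by the graphs with $0<t<1$. One of these meets $L_+$, so $\det G_t=0$ for some $t\in(0,1)$. As $G'-G$ has rank one, $\det G_t$ is affine in $t$. Hence the signs differ.

*Step 3: the quadric.* Each neutral plane contains one line of each sign. Two planes through a point outside $\Gamma$ cannot share a line of $\Gamma$. So there are infinitely many lines of each sign.

Three lines of positive sign are pairwise skew, and thus lie on a quadric $\{q=0\}$ of signature $(2,2)$. Each line of negative sign meets this quadric in three points, and so lies on it. The same then holds for each line of positive sign. Hence $\Gamma\subseteq\{q=0\}$.

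The connected sets $\{q>0\}$ and $\{q<0\}$ miss $\Gamma$, and their union is dense. So one lies in $U_+$ and the other in $U_-$, and their common boundary $\{q=0\}$ lies in $\Gamma$. Changing the sign of $q$ if necessary completes the proof. □

**Theorem 9** *In every dimension, at least one of the following holds:*

1. *$U_+$ is the image of an open convex cone;*
2. *$U_-$ is the image of an open convex cone;*
3. *$U_\pm=\{\pm q>0\}$ for a quadratic form $q$ with at least two positive and two negative eigenvalues.*

*Proof* By Lemma 6 we may assume that both $U_+$ and $U_-$ contain lines. Then $\widetilde U_+$ and $\widetilde U_-$ are connected.

Fix $b\in\widetilde U_-$. For $x\in\widetilde U_+$, Lemma 7 gives

$$\{t\in\mathbb R\mid x+tb\in\widetilde U_+\}=(t_1,t_2),\qquad -\infty<t_1<0<t_2<\infty .$$

Define $q_b(x)=-t_1t_2$. This function is positive and homogeneous of degree two on $\widetilde U_+$.

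We first show that $q_b$ is the restriction of a quadratic form. Let $L_+\subseteq U_+$ be any line, and let $L_-\subseteq U_-$ be a line through $b$. Lemma 8 applies to $U_+\cap\Lambda$ in the three-dimensional space $\Lambda=L_+\vee L_-$, and yields a form $q_\Lambda$ with $q_\Lambda(b)<0$. For $x\in\widetilde L_+$, the numbers $t_1,t_2$ are the roots of $q_\Lambda(x+tb)$. Hence $q_b(x)=-q_\Lambda(x)/q_\Lambda(b)$, and $q_b$ is a quadratic form on $\widetilde L_+$.

Given $x_0\in\widetilde U_+$, use Lemma 7 to choose $v_0$ such that $x_0\vee v_0$ is a line in $U_+$. For all $(x,v)$ near $(x_0,v_0)$, the line $x\vee v$ also lies in $U_+$. So $s\mapsto q_b(x+sv)$ is a polynomial of degree at most two.

Take a basis of such vectors $v$ as coordinate directions. Lagrange interpolation in each coordinate shows that $q_b$ is a polynomial near $x_0$. Its degree is at most two, for otherwise its leading homogeneous part would vanish at all $v$ near $v_0$. Since $\widetilde U_+$ is connected, these local polynomials coincide. They define one quadratic form on $\mathbb R^n$, which we again call $q_b$.

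For $x\in\widetilde U_+$ and small $t$, the definition gives

$$q_b(x+tb)=-(t_1-t)(t_2-t).$$

Both sides are polynomials, so this holds for all $t$. In particular $q_b(b)=-1$. It also follows that, within the open symmetric cone

$$\Omega=(\widetilde U_++\mathbb Rb)\ \cup\ \{z\in\widetilde U_-\mid q_b(z)<0\},$$

the set $\widetilde U_+$ coincides with $\{q_b>0\}$.

The image of $\Omega$ contains the line $x_0\vee b$, and hence contains $x\vee b'$ for all $(x,b')$ near $(x_0,b)$. Computing the product of the roots on that line gives

$$q_{b'}(x)=-q_b(x)/q_b(b').$$

So $q_{b'}$ is a positive multiple of $q_b$ for all $b'$ near $b$. Since $b$ was arbitrary and $\widetilde U_-$ is connected, all the forms $q_{b'}$, $b'\in\widetilde U_-$, are positive multiples of one form $q$.

Now $q>0$ on $\widetilde U_+$, and $q<0$ on $\widetilde U_-$ because $q_{b'}(b')=-1$. By continuity $q$ vanishes on $\Gamma$. The lines in $U_+$ and $U_-$ give the claim about the eigenvalues. □

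## 4 Main theorem

Borrowing a word from [16], we call a nonempty set $H\subseteq\mathbb R^n$ a *hollow* if it has one of the following forms, where $C$ is an open convex cone:

- a *convex hollow* $C\cup-C$;
- a *concave hollow* $\mathbb R^n\setminus\operatorname{cl}(C\cup-C)$;
- a *quadratic hollow* $\{x\mid x^\top Px>0\}$, where $P$ has at least two positive and two negative eigenvalues.

Every hollow is an open symmetric cone with line-connected image in $\mathbb P$. For the first two kinds this follows from convexity. For the third it follows by restricting the form to two-dimensional subspaces.

Two disjoint hollows $H,H'$ *abut* if there are vectors $p,v$ with

$$p+tv\in H\quad\text{and}\quad p-tv\in H'\qquad\text{for all }t\in(0,1].$$

A family of hollows, possibly empty, is *separated* if its members are pairwise disjoint and no two of them abut. Such a family is at most countable. A family whose closures meet pairwise only at $0$ is always separated.

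One more lemma is needed for nonsymmetric cones.

**Lemma 10** *Let $\mathcal K$ be an exact closed cone that spans $\mathbb R^n$. Then $\mathcal K$ is convex in each of the following cases:*

1. *$\mathcal K$ lies in a closed half-space;*
2. *some boundary point of $\mathcal K\cup-\mathcal K$ does not belong to $\mathcal K$.*

*Proof* Call $d\in\mathcal K$ *one-sided* if $-d\notin\mathcal K$. Let $d$ be one-sided and let $x\in\mathcal K$. Since $\mathcal K$ is closed, the set in Assumption 2 is bounded below, and so it is unbounded above. Therefore

$$\frac{x+\lambda d}{1+\lambda}\in\mathcal K\quad\text{for arbitrarily large }\lambda. \tag{2}$$

In particular, if an open segment misses $\mathcal K$ and has both endpoints in $\mathcal K$, then neither endpoint is one-sided.

1. Let $\ell\neq0$ be a linear form that is nonnegative on $\mathcal K$. The points of $\mathcal K$ with $\ell>0$ are one-sided, and there are such points because $\mathcal K$ spans. A segment from such a point to any point of $\mathcal K$ lies in $\mathcal K$, since a gap in it would have an endpoint with $\ell>0$. Thus $\mathcal K\cap\{\ell>0\}$ is convex and dense in $\mathcal K$.

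2. Let $-p$ be the boundary point in question. Then $p\in\mathcal K$, and $p$ is not interior to $\mathcal K$. Choose a ball $O$ around $p$ with $\mathcal K\cap-O=\emptyset$. All points of $\mathcal K\cap O$ are one-sided, so this set is convex. Hence there is a linear form $\ell\ne0$ with $\ell\ge\ell(p)$ on $\mathcal K\cap O$. As $\mathcal K$ is a cone, $\ell(p)=0$. By (2) with $d=p$, the form $\ell$ is nonnegative on $\mathcal K$, and case 1 applies. □

We say that an *end* of an affine line lies in a set if some half-line in that direction does.

**Theorem 11** *Let $\mathcal K$ be a closed cone that spans $\mathbb R^n$.*

1. *If $\mathcal K$ is symmetric, then it is exact if and only if $\mathbb R^n\setminus\mathcal K$ is the union of a separated family of hollows.*
2. *In general, $\mathcal K$ is exact if and only if it is convex or has the form $\mathcal K=\mathcal M\setminus Z$, where*
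   - *$\mathcal M$ is the complement of the union of a separated family of hollows,*
   - *$Z\subseteq\mathcal M$ is an open cone, possibly empty, with $Z\cap-Z=\emptyset$, and*
   - *no affine line that meets $\mathcal K$ has one end in $Z$ and the other end outside $\mathcal K$.*

   *In the latter case $\mathcal M=\mathcal K\cup-\mathcal K$.*

*Proof* 1. Let $F$ be the image of $\mathcal K$ in $\mathbb P$, and suppose that $\mathcal K$ is exact. By Lemma 3 and Theorem 5, each component of $\mathbb P\setminus F$ is line-connected. Its complement contains $F$ and so spans $\mathbb P$. By Theorem 9, its preimage is a hollow.

Suppose that two of these hollows abut, with vectors $p,v$. Then $p\in\mathcal K$, and $p,v$ are independent because hollows are symmetric cones. The point $p$ is isolated in $F\cap L$, where $L=p\vee v$. By Assumption 3, the connected set $L\setminus\{p\}$ misses $F$. Yet it meets two different components, a contradiction.

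Conversely, suppose that the complement is the union of a separated family, and let $p$ be isolated in $F\cap L$ for some line $L$. Each of the two short open arcs adjacent to $p$ lies in the image of a single hollow. It is the same hollow for both arcs, since no two abut. This image is line-connected and omits $p$, so it contains $L\setminus\{p\}$. Thus Assumption 3 holds, and $\mathcal K$ is exact.

2. Let $\mathcal K$ be exact and not convex. The cone $\mathcal M=\mathcal K\cup-\mathcal K$ is exact, so part 1 applies to it. By Lemma 10, $\partial\mathcal M\subseteq\mathcal K$. Hence $Z=\mathcal M\setminus\mathcal K$ is open, and it is clearly disjoint from $-Z$. If an affine line has an end in $Z$, then it is parallel to a nonzero vector of $\mathcal M$, and hence to one of $\mathcal K$. If the line also meets $\mathcal K$, Assumption 2 shows that its other end cannot lie outside $\mathcal K$.

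Conversely, convex cones satisfy Assumption 2. Let $\mathcal K=\mathcal M\setminus Z$ be as stated, and suppose that $x,d\in\mathcal K$ violate Assumption 2. Then both ends of $x+\mathbb Rd$ lie outside $\mathcal K$. The complement of $\mathcal K$ is the disjoint union of the open sets $Z$ and $\mathbb R^n\setminus\mathcal M$, so each end lies in one of them. Neither lies in $Z$, by hypothesis. Thus both lie outside $\mathcal M$, which contradicts the exactness of $\mathcal M$ from part 1. Finally, $Z\cap-Z=\emptyset$ gives $\mathcal M=\mathcal K\cup-\mathcal K$. □

In Example 2, the removed squares give convex hollows and the exterior of the unit square gives a concave one. Their closures meet only at $0$, so that cone is exact.

The rigidity in Theorem 11 concerns $\mathcal K\cup-\mathcal K$, and it cannot be extended to the shape of $Z$. Indeed, let $Z$ be any open cone with $\operatorname{cl}Z\setminus\{0\}\subseteq\operatorname{int}\mathcal M$ whose closure contains no pair of opposite nonzero vectors. If a line has an end in $Z$, with direction $d$, then $-d$ is interior to $\mathcal M\setminus Z$. So the condition on ends holds automatically.

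**Corollary 12**

1. *A symmetric closed cone that spans $\mathbb R^n$ and has nonempty connected complement in $\mathbb P$ is exact if and only if its complement is a single hollow.*
2. *Let $\|\cdot\|$ and $\|\cdot\|'$ be norms on spaces of dimension at least two. The cone $\{(u,v)\mid\|u\|\le\|v\|'\}$ is exact if and only if both norms come from inner products.*
3. *For a nonempty closed cone $\mathcal K$, the cone $\mathcal K\times\mathbb R_+$ is exact if and only if $\mathcal K$ is convex.*

*Proof* Part 1 is immediate from Theorem 11.

In part 2, the complement is connected, and both it and the interior of the cone contain projective lines. If the cone is exact, Theorems 5 and 9 show that it equals $\{q\le0\}$ for a quadratic form $q$. Fixing $v\ne0$, and then $u\neq0$, shows that both unit balls are ellipsoids. The converse follows from Theorem 11.

Part 3 follows from Lemma 10, applied within the span of $\mathcal K\times\mathbb R_+$, and from the exactness of closed convex cones. □

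## 5 Several quadratic inequality constraints

For quadratic hollows, separation is a matrix condition. We use two standard facts about quadratic forms $f,g$.

- Yuan's lemma [17]: if $\max(f,g)\ge0$ everywhere, then some convex combination of $f$ and $g$ is positive semidefinite.
- The S-lemma [14]: if $g$ takes a negative value and $f\ge0$ on $\{g\le0\}$, then $f+\tau g$ is positive semidefinite for some $\tau\ge0$.

In this section $q_i(x)=x^\top P_ix$ and $H_i=\{q_i>0\}$.

**Lemma 13** *Two quadratic hollows $H_i,H_j$ are disjoint and do not abut if and only if there is $\mu>0$ with*

$$P_i+\mu P_j\preceq0\quad\text{and}\quad\ker(P_i+\mu P_j)=\ker P_i\cap\ker P_j. \tag{3}$$

*Proof* Suppose that (3) holds. The hollows are then disjoint. If they abutted, with vectors $p,v$, then $q_i(p)=q_j(p)=0$, and so $p$ would lie in both kernels. This gives $q_i(p-tv)=q_i(p+tv)>0$, contrary to disjointness.

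For the converse, let $q_i(p)\ge0$ and $q_j(p)\ge0$. Both forms are indefinite, so $p$ lies in the closures of both hollows. Disjointness gives $q_i(p)=q_j(p)=0$.

Suppose that $P_ip\ne0$. There is a nonempty open set of vectors $v$ with $p+tv\in H_j$ for all small $t>0$: take $v^\top P_jp>0$ if $P_jp\neq0$, and $q_j(v)>0$ otherwise. Choose such a $v$ with $v^\top P_ip\neq0$. Disjointness forces $v^\top P_ip<0$. Then $p-tv\in H_i$ for small $t>0$, and the hollows abut. Hence $P_ip=0$, and likewise $P_jp=0$.

On the orthogonal complement of the common kernel, we therefore have $\max(-q_i,-q_j)\ge\varepsilon\|x\|^2$ for some $\varepsilon>0$. By Yuan's lemma, a convex combination of $q_i$ and $q_j$ is negative definite there. Both weights are positive because both forms are indefinite. This gives (3). □

**Corollary 14** *Every symmetric exact closed cone that spans $\mathbb R^n$ is obtained by deleting convex hollows from one of the following:*

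1. *a set $\operatorname{cl}(C\cup-C)$, where $C$ is an open convex cone;*
2. *a set $\{x\mid q_i(x)\le0\text{ for all }i\in I\}$, where $I$ is at most countable, possibly empty, and every pair $i\ne j$ satisfies (3) for some $\mu>0$.*

*Proof* Suppose that some component of the projective complement falls under case 2 of Theorem 9. All other components then lie in the image of an open convex cone. They contain no line, so they are convex hollows by Lemma 6. If no component falls under case 2, every hollow is convex or quadratic, and Lemma 13 applies. □

**Theorem 15** *Let $P_1,\dots,P_r$ each have at least two positive and two negative eigenvalues. Suppose that $\mathcal K=\{x\mid q_i(x)\le0,\ i=1,\dots,r\}$ spans $\mathbb R^n$ and that none of the inequalities is redundant. Then $\mathcal K$ is exact if and only if every pair $i\neq j$ satisfies (3) for some $\mu>0$. In that case*

$$\mathcal C^*_{\{1\}\times\mathcal K}=\left\{\begin{pmatrix}\xi&x^\top\\x&X\end{pmatrix}\succeq0\ \middle|\ \langle P_i,X\rangle\le0,\ i=1,\dots,r\right\}, \tag{4}$$

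*so that (QP$_C$) is a semidefinite program.*

*Proof* If every pair satisfies (3), then $\mathcal K$ is exact by Lemma 13 and Theorem 11.

Conversely, let $\mathcal K$ be exact. Let $H$ be one of the hollows from Theorem 11, and let $H^-$ be the interior of its complement. As in Sect. 3, $\partial H$ is the common boundary of $H$ and $H^-$.

This boundary is covered by the finitely many closed sets $\{q_j=0\}$. So there are an index $j$ and an open ball $O$ with

$$\emptyset\neq O\cap\partial H\subseteq\{q_j=0\}.$$

The set $O\cap\partial H$ disconnects $O$. It cannot lie in $\ker P_j$, which has codimension at least four. We may thus shrink $O$ to a ball around a point $p\in\partial H$ with $P_jp\neq0$, so small that both sets $O_\pm=O\cap\{\pm q_j>0\}$ are connected.

One of $O_+,O_-$ lies in $H$ and the other in $H^-$. The set $O_+$ misses $\mathcal K$. If it lay in $H^-$, it would lie in another hollow, which would abut $H$. Hence $O_+\subseteq H$ and $O_-\subseteq H^-$.

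The form $q_j$ takes both signs on the tangent hyperplane $\{v\mid v^\top P_jp=0\}$, and on it $q_j(p\pm tv)=t^2q_j(v)$. So $p$ is the midpoint of two points of $O_+$, and also of two points of $O_-$. As $O_+$ and $O_-$ are connected, this excludes cases 1 and 2 of Theorem 9. Therefore $H=\{q>0\}$ for a quadratic form $q$. This form vanishes on an open piece of the smooth part of the irreducible quadric $\{q_j=0\}$. So it is a positive multiple of $q_j$, and $H=H_j$.

Thus every hollow of $\mathcal K$ is one of the $H_j$. Each $H_i$ is connected and misses $\mathcal K$, so it lies in one of these hollows. By irredundancy, $H_i\subseteq H_j$ forces $i=j$. The hollows are therefore exactly the $r$ distinct sets $H_1,\dots,H_r$, and Lemma 13 gives (3).

It remains to prove (4). Let $f$ be a quadratic form that is nonnegative on $\{1\}\times\mathcal K$. By symmetry and continuity it is nonnegative on $\mathbb R\times\mathcal K$. The set $\{f<0\}$ has connected projective image, so it lies in a single set $\mathbb R\times H_i$. By the S-lemma, $f+\tau q_i$ is positive semidefinite for some $\tau\ge0$. Hence $\mathcal C_{\{1\}\times\mathcal K}$ is generated by the positive semidefinite forms and the forms $-q_i$. Dualizing gives (4). □

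That pairwise non-intersecting quadratic constraints lead to descriptions such as (4) is known; see [1, 2, 16]. The new point in Theorem 15 is necessity. Condition (3) is forced even though (QP$_C$) is allowed the true set-semidefinite cone, however intractable it may be.

## 6 Conclusion

We have characterized the closed cones over which the set-semidefinite representation is exact for all admissible data. Up to sign, and within their span, they are obtained by removing a separated family of hollows, each bounded by a double convex cone or by a quadric. In this sense the convex and quadratic cases of [9] supply all the building blocks. The theorem is specific to cones: every compact set is exact [9], so no comparable restriction on the boundary holds for general closed sets.

## References

1. Argue, C.J., Kılınç-Karzan, F., Wang, A.L.: Necessary and sufficient conditions for rank-one-generated cones. Math. Oper. Res. **48**, 100–126 (2023)
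2. Arima, N., Kim, S., Kojima, M.: Exact SDP relaxations for a class of quadratic programs with finite and infinite quadratic constraints. arXiv:2409.07213 (2024)
3. Bai, L., Mitchell, J.E., Pang, J.-S.: On conic QPCCs, conic QCQPs and completely positive programs. Math. Program. **159**, 109–136 (2016)
4. Buekenhout, F.: Ensembles quadratiques des espaces projectifs. Math. Z. **110**, 306–318 (1969)
5. Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. Math. Program. **120**, 479–495 (2009)
6. Burer, S.: Copositive programming. In: Handbook on Semidefinite, Conic and Polynomial Optimization, pp. 201–218. Springer, New York (2012)
7. Burer, S., Dong, H.: Representing quadratically constrained quadratic programs as generalized copositive programs. Oper. Res. Lett. **40**, 203–206 (2012)
8. de Groot, J., de Vries, H.: Convex sets in projective space. Compositio Math. **13**, 113–118 (1958)
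9. Dickinson, P.J.C., Eichfelder, G., Povh, J.: Erratum to: On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. Optim. Lett. **7**, 1387–1397 (2013)
10. Eichfelder, G., Povh, J.: On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. Optim. Lett. **7**, 1373–1386 (2013)
11. Kim, S., Kojima, M., Toh, K.-C.: A geometrical analysis on convex conic reformulations of quadratic and polynomial optimization problems. SIAM J. Optim. **30**, 1251–1273 (2020)
12. Kneser, H.: Eine Erweiterung des Begriffes „konvexer Körper“. Math. Ann. **82**, 287–296 (1921)
13. Marchaud, A.: Les surfaces du second ordre en géométrie finie. J. Math. Pures Appl. **15**, 293–300 (1936)
14. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)
15. Valentine, F.A.: Convex Sets. McGraw-Hill, New York (1964)
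16. Yang, B., Anstreicher, K., Burer, S.: Quadratic programs with hollows. Math. Program. **170**, 541–553 (2018)
17. Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63 (1990)
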